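# Data-Driven Reachability Analysis Using Test Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy input-state data determine a linear system only up to a polytope of models. Matrix zonotope methods enclose the reachable sets of all these models, but they let the model change at every step and come with no bound on their conservatism. We prove a superposition principle that keeps the model fixed. From $T$ samples of full rank with zonotopic process noise, we construct a list of test models in expected polynomial time. Up to a horizon $N$, the trajectory of any consistent model is a combination of delayed test trajectories, with coefficients that do not depend on the initial state, input or noise. The test models are consistent with the data once the noise bound is multiplied by $\kappa=O(\sqrt{\log 2T})$. If all models consistent with that bound have spectral radius at most one, the coefficients have absolute sum at most $L=(\kappa d)^{O(1)}\log 2N$, where $d$ counts states and inputs. The resulting enclosures exceed the exact reachable sets by at most $L$ times the largest disagreement so far between such models. For larger spectral radii, both statements hold with exponential weights. Step-by-step set propagation has no such guarantee for any $\kappa$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method makes $\kappa$ constant while keeping $L$ polynomial, or makes $L$ subpolynomial in the dimension while keeping $\kappa$ polynomial.

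**Keywords:** Reachability analysis, data-driven methods, superposition, computational complexity.

## 1 Introduction

A computed reachable set certifies safety only if it contains every trajectory, and it is useful only if it contains little else. For a linear system known through noisy data, the best possible answer is the union of the reachable sets of all models that could have produced the data. We ask how close an efficient algorithm can come to this exact set.

Alanwar et al. (2021) enclose the consistent models in a matrix zonotope and multiply it with the current reachable set at every step. Later work shrinks the model set through equality constraints (Alanwar et al., 2023) or better right inverses and inputs (Xie et al., 2026), and iterates related recursions to obtain invariant sets (Wang and Angeli, 2026). These recursions allow a different model at each step, although the true model is fixed. Polynomial set representations can keep it fixed (Luo et al., 2023; Zhang et al., 2025), but their exact products multiply the number of generators at every step. Sampling methods give probabilistic coverage only (Dietrich et al., 2026). To our knowledge, no polynomial-time method in this line of work has a bound on its conservatism relative to the exact set.

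Robust control has long tried to replace a family of models by a few of its members. The theorems of Kharitonov (1978) and Bartlett et al. (1988) do this for the stability of polynomials. For step responses, vertices and edges do not suffice (Bartlett et al., 1992). For matrix families even stability is NP-hard (Nemirovski, 1993), although balls in the spectral norm are tractable (Qiu et al., 1995). Tractable tests are therefore judged by how much the uncertainty must be enlarged to make them necessary (Ben-Tal and Nemirovski, 2002). We adopt this yardstick, and we use the semidefinite rounding of Nemirovski et al. (1999), which Juditsky et al. (2021) developed for operator norms.

We show that time responses can be reduced to polynomially many members of an enlarged family, provided that delayed copies of their responses are allowed. At each complex frequency, a few test models reproduce every consistent model. The main step is to join these local identities into one identity with causal filters of small total gain. This problem is of the same kind as the corona problem (Carleson, 1962), and we solve it with an explicit partition of unity. The contributions are the following.

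- We prove a superposition principle for the linear models consistent with full-rank data (Theorem 1).
- We derive a reachability algorithm for arbitrary time-varying input zonotopes that runs in expected polynomial time and has a two-sided guarantee (Theorem 2). The guarantee inflates the noise bound of the data by $O(\sqrt{\log 2T})$. It loses a factor that is polynomial in the dimension and in $\log 2T$, and logarithmic in the horizon. Exponential weights are needed if the inflated family contains a model of spectral radius above one.
- We show that set propagation cannot meet this guarantee (Theorem 3). Under standard complexity assumptions, some inflation and a polynomial loss in the dimension are both necessary (Theorems 4 and 5).

The results concern what is possible in polynomial time, and our constants and exponents are large. Section 2 states the problem, Section 3 constructs the test models, and Section 4 proves the main results. Section 5 contains the lower bounds, and Section 6 lists what remains open.

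## 2 Preliminaries and Problem Statement

**Definition 1 (Zonotope).** For a vector $c$ and a matrix $G$, we write $\langle c,G\rangle=\{c+G\beta:\|\beta\|_\infty\le1\}$.

Consider the system
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\in\mathcal Z_w=\langle c_w,G_w\rangle,\tag{1}$$
with $n$ states and $m\ge0$ inputs. We put $d=n+m$ and call $M=[A\ B]$ a model. Its spectral radius is that of $A$. The data consist of $T$ transitions from one or several trajectories. The regressors $z_1,\dots,z_T\in\mathbb R^d$ are the columns of $\begin{bmatrix}X_-\\U_-\end{bmatrix}$, and the successor states $x_t^+$ are the columns of $X_+$.

**Assumption 1.** The data come from a system of the form (1), and $z_1,\dots,z_T$ span $\mathbb R^d$.

This is the assumption of Alanwar et al. (2021), and it is in force throughout.

**Definition 2 (Consistent models).** For $\lambda\ge1$,
$$\mathcal M(\lambda)=\{M:\ x_t^+-Mz_t\in\langle c_w,\lambda G_w\rangle\text{ for all }t\}.$$

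An *excitation* consists of an initial state, an input sequence and a noise sequence. We write $x_M(k)$ for the resulting trajectory of the model $M$. Given zonotopes $\mathcal X_0,\mathcal U_0,\dots,\mathcal U_{N-1}$, an excitation is *admissible* if $x(0)\in\mathcal X_0$, $u(k)\in\mathcal U_k$ and $w(k)\in\mathcal Z_w$.

**Definition 3 (Exact reachable set and disagreement set).** With the excitation ranging over all admissible ones,
$$\mathcal R_k=\{x_M(k):M\in\mathcal M(1)\},\qquad \mathcal E_k(\lambda)=\{x_M(k)-x_{M'}(k):M,M'\in\mathcal M(\lambda)\}.$$
The two trajectories in a difference have the same excitation.

Every guaranteed enclosure must contain $\mathcal R_k$. The set $\mathcal E_k(\lambda)$ isolates the effect of not knowing the model. Only the noise bound of the data is inflated in it.

**Definition 4 (Tight method).** A method is $(\kappa,L)$-*tight* if it has two properties. First, it either declines or returns sets $\hat{\mathcal R}_k\supseteq\mathcal R_k$, $k\le N$, whose support functions can be evaluated in polynomial time. Second, if all models in $\mathcal M(\kappa)$ are Schur stable, it does not decline, and
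$$\hat{\mathcal R}_k\subseteq\mathcal R_k+L\operatorname{conv}\bigcup_{j\le k}\mathcal E_j(\kappa).$$

All problem data are rational, and polynomial time means polynomial in their bit length and in $N$. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. For a power series $h=\sum h_ks^k$ we put $\|h\|_N=\sum_{k\le N}|h_k|$. We use three known facts.

- **(F1)** For a fixed number of real variables, the number of realizable sign conditions of a list of polynomials is polynomial in the length and degree of the list. These conditions can be listed in polynomial time (Basu et al., 2006).
- **(F2)** Given a full-dimensional symmetric polytope over which one can optimize linear functions, one can find in polynomial time a basis inside it in which all its points have coordinates in $[-2,2]$ (Awerbuch and Kleinberg, 2008).
- **(F3)** A rational function $h$ of degree $\nu$ without poles in $|s|\le1$ satisfies $\sum_k|h_k|\le(1+\pi\nu)\max_{|s|=1}|h(s)|$. This combines Hardy's inequality with the arc length bound of Spijker (1991).

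## 3 Test Models from Noisy Data

We fix
$$K=\big\lceil40\sqrt{\ln(32T)}\,\big\rceil,\qquad\epsilon=c_0/K,\qquad\kappa=1+8/\epsilon,$$
where $c_0>0$ is a small rational absolute constant chosen in Lemma 3. A quantity is *moderate* if it is at most $(dK)^C$ for an absolute constant $C$.

Linear programming gives a model $\hat M\in\mathcal M(1)$. If $G_w=0$, it is the only one, so we assume $G_w\ne0$. Let $E$ be the range of $G_w$ with unit ball $\langle0,2G_w/\epsilon\rangle$. Let $F$ be $\mathbb R^d$ with unit ball $\operatorname{conv}\{\pm z_t\}$, so that the unit ball of $F^*$ is $\{b:|b^\top z_t|\le1\text{ for all }t\}$. With $\Delta$ ranging over real maps $F\to E$, Definition 2 gives
$$\mathcal M(1)\subseteq\{\hat M+\Delta:\|\Delta\|\le\epsilon\},\qquad\{\hat M+\Delta:\|\Delta\|\le4\}\subseteq\mathcal M(\kappa).\tag{2}$$

For a complex map $Y$ between real normed spaces, $\|Y\|$ is the maximum of $|b^\top Ya|$ over real $a,b$ of norm at most one. Vectors and covectors are special cases. Since $\|Y\|=\max_\vartheta\|\operatorname{Re}(e^{\mathrm i\vartheta}Y)\|$, we have $\|YY'\|\le2\|Y\|\|Y'\|$. We apply (F2) to the unit balls to obtain bases $(a_i)$ of $E$ and $(b_j)$ of $F^*$. The *coordinates* of $Y:E\to F$ are the numbers $b_j^\top Ya_i$.

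For a model $M=[A\ B]$, put
$$\chi_M(s)=\det(I-sA),\qquad P_M(s)=\begin{bmatrix}s(I-sA)^{-1}\\0\end{bmatrix}:E\to F.$$
The spectral radius of $M$ is at most $r$ exactly when $\chi_M$ has no zero in $|s|<1/r$. Moreover,
$$\chi_{M+\Delta}=\chi_M\det(I-\Delta P_M).\tag{3}$$

The first lemma estimates norms at all frequencies at once.

**Lemma 1.** *Suppose the real and imaginary parts of the coordinates of $Y(s):E\to F$ are given rational functions of $(\operatorname{Re}s,\operatorname{Im}s)$ of degree $O(n)$. In expected polynomial time, one can split the domain of $Y$ into moderately many cells, described by sign conditions, and find for each cell rational $a,b$ of norm at most one such that, on the cell,*
$$\|Y\|\le K|b^\top Ya|,\qquad\max\{\|Ya\|,\|b^\top Y\|\}\le9|b^\top Ya|.\tag{4}$$
*The same holds if $E$ or $F$ is replaced by $\mathbb R$.*

*Proof.* First let $Y_0\ne0$ be a fixed real map, and let $y_l$ be the images of the generators of the unit ball of $E$. Then $\|Y_0\|=\max_{\|b\|\le1}\sum_l|b^\top y_l|$. A convex program in $WW^\top$ gives a matrix $W$ with
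$$\|W^\top z_t\|_2\le1\text{ for all }t,\qquad V:=\sum_l\|W^\top y_l\|_2\ge\|Y_0\|/2.$$
Let $b$ be the image under $W$ of a random sign vector. By the Khintchine and Paley–Zygmund inequalities, $\sum_l|b^\top y_l|\ge V/\sqrt8$ with probability at least $1/8$. By Hoeffding's inequality, $\|b\|>\sqrt{2\ln(32T)}$ with probability at most $1/16$. We sample until the first event occurs without the second, normalize $b$, and choose the best $a$. This gives $\|Y_0\|\le8\sqrt{\ln(32T)}\,|b^\top Y_0a|$.

For complex $Y_0$, we treat the real and imaginary parts and keep the better pair. With $\rho_0=b^\top Y_0a$, we get $\|Y_0\|\le\frac{K-1}2|\rho_0|$, with room for rounding errors. While the real or imaginary part of $Y_0a$ has norm above $2|\rho_0|$, we replace $b$ by a vertex attaining that norm. We treat $b^\top Y_0$ and $a$ likewise. Each replacement doubles $|\rho_0|$, so after $O(\log K)$ steps we have $\|Y_0a\|,\|b^\top Y_0\|\le4|\rho_0|$. Then (4) holds for all $Y$ with $\|Y-Y_0\|\le|\rho_0|/2$, and for their multiples.

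Now let $\mu(s)$ be the largest absolute value of a real or imaginary part of a coordinate of $Y(s)$. Where $\mu=0$, any pair will do. Elsewhere, we obtain $Y_0$ by rounding these parts of $Y/\mu$ toward zero to multiples of $1/Q$, where $Q=6d^2K$. Then $\|Y_0\|\ge1$, and so
$$\|Y/\mu-Y_0\|\le6d^2/Q=1/K\le|\rho_0|/2.$$
The map $Y_0$ is determined by the signs of $Qy\pm ly'$, where $y,y'$ range over these parts and $l=0,\dots,Q$. Fact (F1) completes the proof. ∎

We write $[Y]=|b^\top Ya|$ for the selected value, so that $[Y]\le\|Y\|\le K[Y]$. The pairs selected for $P:=P_{\hat M}$ are called *pivots*. A point $s$ is *resonant* if its pivot gives $|\rho|\ge4$, where $\rho=b^\top Pa$. At such a point we put
$$\zeta=1/\rho,\qquad\eta=|\operatorname{Im}\zeta|,\qquad f=\zeta Pa,\qquad g^\top=\zeta b^\top P,\qquad S=P-\rho fg^\top.$$
Then $\|f\|,\|g\|\le9$, $b^\top f=g^\top a=1$, $Sa=0$ and $b^\top S=0$. The next lemma takes the place of the formula of Qiu et al. (1995), which requires Euclidean norms.

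**Lemma 2.** *Let $s$ be resonant, and suppose $\det(I-\Delta P(s))\ne0$ for all real $\Delta$ with $\|\Delta\|\le4$. Then, with $C_1=8000$,*
$$\eta>0,\qquad\|S\|\le C_1,\qquad\|\operatorname{Im}f\|,\ \|\operatorname{Im}g\|,\ \|\operatorname{Im}S\|\le C_1\eta.\tag{5}$$

*Proof.* Take real $a',b'$ of norm at most $1/18$. Put $f'=b'^\top f$, $g'=g^\top a'$ and $\sigma=b'^\top Sa'$, so that $|f'|,|g'|\le1/2$. Then
$$P_2:=[b\ b']^\top P[a\ a']=\begin{bmatrix}\rho&\rho g'\\\rho f'&\rho f'g'+\sigma\end{bmatrix}.$$
The hypothesis, applied to $\Delta=[a\ a']\Theta[b\ b']^\top$, gives $\det(I-\Theta P_2)\ne0$ for every real $\Theta$ with entries in $[-1,1]$.

Suppose $|\sigma|\ge4$. The entries $\zeta+f'g'/\sigma$, $-g'/\sigma$, $-f'/\sigma$ and $1/\sigma$ of $P_2^{-1}$ then have modulus at most $1/2$. Let $v=(1,\mathrm i)^\top$, and let the columns of $\Theta$ be the real and imaginary parts of $P_2^{-1}v$. Then $P_2\Theta v=v$, a contradiction. Hence $|\sigma|<4$.

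For $\Theta=\begin{bmatrix}t&\alpha\\\beta&0\end{bmatrix}$ we have
$$\det(I-\Theta P_2)=\rho(\phi-t),\qquad\phi=\zeta-\alpha f'-\beta g'-\alpha\beta\sigma.$$
So $\operatorname{Im}\phi\ne0$ whenever $|\alpha|,|\beta|,|\phi|\le1$. This covers both coordinate axes of $[-1,1]^2$, which gives $\eta>0$ and $|\operatorname{Im}f'|,|\operatorname{Im}g'|<\eta$. It also covers $[-\frac14,\frac14]^2$, on which $\operatorname{Im}\phi$ therefore has constant sign. A suitable corner gives $|\operatorname{Im}\sigma|/16<3\eta/2$. Maximizing over $a',b'$ proves (5), since $24\cdot18^2<C_1$. ∎

The *base models* are $\hat M$ and the models $\hat M+ab^\top$ for all pivots $(a,b)$. The *test segments*, parametrized by $0\le t\le2$, are
$$\hat M-t\,a_ib_j^\top\qquad\text{and}\qquad\hat M+ab^\top-t\,(a+\alpha a_i)(b+\beta b_j)^\top,\tag{6}$$
for all $i,j$, all pivots and all $\alpha,\beta\in\{0,\epsilon\}$. Each starts at a base model and has a direction of rank at most one. There are moderately many segments, and by (2) they lie in $\mathcal M(\kappa)$.

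**Algorithm 1.** The inputs are the data, $\mathcal Z_w$, $N\ge1$ and a rational $r>0$.

1. Check that $\hat M$ has spectral radius at most $r$, and compute the pivots.
2. For each pivot, apply Lemma 1 to $S$, $\operatorname{Im}S$, $\operatorname{Im}f$ and $\operatorname{Im}g$. Check that (5), with $[\,\cdot\,]$ in place of $\|\cdot\|$, holds at all resonant points of $|s|<1/r$.
3. Check that all models on the test segments have spectral radius at most $r$.
4. If all checks pass, return the list $\mathcal T$ of the models (6) with $t\in\{0,N^{-2},2N^{-2},\dots,2\}$.

Each check concerns polynomially many polynomials in at most three real variables, so it takes polynomial time by (F1). If a check fails, then (2), (3) and Lemma 2 show that some model in $\mathcal M(\kappa)$ has spectral radius above $r$. If all checks pass, the test segments can be tuned to any resonance of a consistent model, in the following sense.

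**Lemma 3.** *Suppose all checks pass. Then every model $\hat M+\Delta$ with $\|\Delta\|\le2\epsilon$ has spectral radius at most $r$. Moreover, for each $s$ with $|s|<1/r$, there are $\eta\in(0,1]$, a base model $M_0$, and a set $\mathcal S$ of at most $4d^2$ models on test segments starting at $M_0$, such that:*

1. *$\|P_M(s)\|\lesssim K/\eta$ for all $M\in\mathcal M(1)$;*
2. *$|\chi_{M'}(s)/\chi_{M_0}(s)|\lesssim K\eta$ for all $M'\in\mathcal S$;*
3. *each $a_ib_j^\top$ is a combination of the maps $M'-M_0$, $M'\in\mathcal S$, with moderate coefficients.*

*Proof.* Fix $s$ and a real $\Delta$ with $\|\Delta\|\le2\epsilon$. If $s$ is not resonant, then $\|P\|\le4K$. For small $c_0$, a Neumann series shows that $I-\Delta P$ is invertible and that $P_{\hat M+\Delta}=P(I-\Delta P)^{-1}$ has norm $\lesssim K$. We take $\eta=1$, $M_0=\hat M$ and $\mathcal S=\{\hat M-a_ib_j^\top\}$.

If $s$ is resonant, step 2 guarantees (5) with $C_1K$ in place of $C_1$. For small $c_0$, the inverses of $I-\Delta S$ and $I-S\Delta$ have norm $\lesssim1$. Put $D=(I-\Delta S)^{-1}\Delta$ and $\tau=g^\top Df$. We have $\|D\|\lesssim\epsilon$. Because $\Delta$ is real, $D-\bar D=D(S-\bar S)\bar D$. Hence $|\operatorname{Im}\tau|\lesssim\epsilon K\eta$, and for small $c_0$ we get $|\zeta-\tau|\ge\eta/2$. The rank-one update formulas give
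$$\det(I-\Delta P)=\rho(\zeta-\tau)\det(I-\Delta S)\ne0,$$
$$P_{\hat M+\Delta}=S(I-\Delta S)^{-1}+\frac{(I-S\Delta)^{-1}f\,g^\top(I-\Delta S)^{-1}}{\zeta-\tau}.\tag{7}$$
This proves property 1. Together with the nonresonant case and (3), it also proves the claim on the spectral radius.

Take $M_0=\hat M+ab^\top$. Formula (7) also holds for $\Delta=ab^\top$, where $\Delta S$ and $S\Delta$ vanish and $\tau=1$. It gives $P_{M_0}=S-fg^\top/(1-\zeta)$. For a model $M'$ on the second kind of segment in (6), formula (3) now gives $\chi_{M'}/\chi_{M_0}=1-t\theta$, where
$$\theta=\frac{(1+\beta b_j^\top f)(1+\alpha g^\top a_i)}{1-\zeta}-\alpha\beta\,b_j^\top Sa_i.$$
For small $c_0$ we have $|\theta-1|\le1/2$ and $|\operatorname{Im}\theta|\lesssim\eta$. For each $i,j,\alpha,\beta$, we put into $\mathcal S$ the model with $t=1/\operatorname{Re}\theta\in[2/3,2]$. Then $|1-t\theta|\lesssim\eta$, which gives property 2. Property 3 holds because $\epsilon^2a_ib_j^\top$ is a signed sum of the four maps $(a+\alpha a_i)(b+\beta b_j)^\top$. ∎

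## 4 Reachability Analysis Using Test Models

The models in Lemma 3 depend on the frequency. Sharp frequency cutoffs cannot be used to combine them, because they are not causal. A uniform grid of frequencies would cost a power of $N$. We use a partition of unity adapted to the poles.

Let $\mathbb D$ be the open unit disc, and let $\chi$ be a polynomial of degree at most $\nu$, $\nu\ge1$, without zeros in $\mathbb D$. We call a function $h$ *$\chi$-regular* if:

- $h=p/\chi$ for a polynomial $p$ of degree at most $\nu$ without zeros in $\mathbb D$; and
- $h$ is the fourth power of a holomorphic function with positive real part on $\mathbb D$.

**Lemma 4.** *There are $O(\nu^{16}\log2N)$ rational functions $\psi_\iota$ without poles in $\mathbb D$, and points $s_\iota\in\mathbb D$, such that $\sum_\iota\psi_\iota=1$ and*
$$\|\psi_\iota h\|_N\lesssim\nu\,|h(s_\iota)|\qquad\text{for every $\iota$ and every $\chi$-regular }h.$$

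*Proof.* Write $\chi(s)=\chi(0)\prod_{l=1}^\nu(1-\mu_ls)$ with $|\mu_l|\le1$, and choose $\omega_l$ of modulus one with $\mu_l\omega_l\ge0$. Put $J=\lceil\log_2N\rceil$ and, for $0\le j\le J$,
$$\ell_j=\frac{2^{j-J}}{2\nu},\qquad\varrho_j=1-\ell_j,\qquad\beta_j(\omega,\omega')=\frac{\ell_j}{\ell_j+|\omega-\omega'|}.$$
We work in the variable $\omega=s/\varrho_0$, and all estimates are for $|\omega|=1$.

We need two inequalities. For $|\mu|\le1$ and $0\le t\le1$,
$$|1-t\mu|^2-t|1-\mu|^2=(1-t)(1-t|\mu|^2)\ge0.$$
Also $\varrho_J^\nu\ge1/2$. Hence every polynomial $p$ of degree at most $\nu$ without zeros in $\mathbb D$ satisfies
$$|p(\varrho\omega)|\le\sqrt2\,|p(\varrho'\omega)|\qquad(\varrho_J\le\varrho'\le\varrho\le1).\tag{8}$$
By the Schwarz–Pick lemma, a holomorphic $\phi$ with positive real part on $\mathbb D$ satisfies
$$|\phi(s)|\le\frac{4|1-\overline{s'}s|^2}{(1-|s|^2)(1-|s'|^2)}\,|\phi(s')|.$$
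For $\chi$-regular $h$ and $|\omega'|=1$, it follows that
$$|h(\varrho_j\omega)|\lesssim\beta_j(\omega,\omega')^{-8}|h(\varrho_j\omega')|,\qquad|h(\varrho_J\omega)|\lesssim\nu^4|h(0)|.\tag{9}$$

Now define
$$G_j(\omega)=\frac{\chi(\varrho_0\omega)}{\chi(\varrho_j\omega)},\qquad H_j=1-(1-G_j)^{16}.$$
Applying (8) to the numerator of $h$ gives
$$|G_j(\omega)h(\varrho_0\omega)|\le\sqrt2\,|h(\varrho_j\omega)|.\tag{10}$$
Since $H_0=1$, we have $1=H_J+\sum_{j<J}(H_j-H_{j+1})$, where
$$H_j-H_{j+1}=G_j\sum_{i=0}^{15}\Big(1-\frac{G_{j+1}}{G_j}\Big)(1-G_j)^i(1-G_{j+1})^{15-i}.\tag{11}$$

Each of the sixteen factors in a summand of (11) has the form $1-\prod_lm_l$, where
$$m_l=\frac{1-\mu_l\varrho\omega}{1-\mu_l\varrho'\omega},\qquad\varrho'\in\{\varrho_j,\varrho_{j+1}\},\quad\varrho'\le\varrho\le1.$$
The denominator has modulus at least $\max\{\ell_j,|\omega-\omega_l|/2\}$, and $\varrho-\varrho'\le2\ell_j$. Hence $|1-m_l|\le6\beta_j(\omega,\omega_l)$. We expand each factor as
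$$1-\prod_lm_l=\sum_l(1-m_l)\prod_{l'<l}m_{l'},$$
where the partial products are bounded by $\sqrt2$ because of (8). This writes (11) as a sum of $16\nu^{16}$ terms $G_j\Pi$. Each $\Pi$ is rational of degree at most $16\nu$ and satisfies
$$|\Pi(\omega)|\lesssim R(\omega):=\prod_{i=1}^{16}\beta_j(\omega,\omega_{l_i})$$
for some indices $l_1,\dots,l_{16}$.

Let $\omega^*$ maximize $R$ on the unit circle. The triangle inequality gives $\beta_j(\omega,\omega_l)\beta_j(\omega^*,\omega_l)\le\beta_j(\omega,\omega^*)$. Therefore
$$R(\omega)^2\le R(\omega)R(\omega^*)\le\beta_j(\omega,\omega^*)^{16}.$$
We take $\psi_\iota=G_j\Pi$ and $s_\iota=\varrho_j\omega^*$. The decay of $R$ cancels the growth in (9), so (10) gives
$$\max_{|s|=\varrho_0}|\psi_\iota h|\lesssim|h(s_\iota)|.\tag{12}$$
The remaining term is $H_J=G_J\sum_{i<16}(1-G_J)^i$, and $|G_J|\le\sqrt2$. We split it into $\nu^4$ equal parts, each with $s_\iota=0$. They also satisfy (12), by (9) and (10).

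Every $\psi_\iota h$ is rational of degree at most $17\nu$ and, as a function of $s$, has no poles in $\mathbb D$. We apply (F3) in the variable $\omega$ and use $\varrho_0^{-N}\le2$. ∎

We can now prove the superposition principle.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds with $L=(dK)^C\lceil\log_22N\rceil$. Under Assumption 1, Algorithm 1 runs in expected polynomial time. It either reports correctly that some model in $\mathcal M(\kappa)$ has spectral radius above $r$, or returns a list $\mathcal T\subseteq\mathcal M(\kappa)$. In the second case, for every $M\in\mathcal M(1)$ there are real numbers $c_{M',j}$, with $M'\in\mathcal T$ and $0\le j\le N$, such that*
$$x_M(k)=\sum_{M'\in\mathcal T}\sum_{j=0}^kc_{M',j}\,x_{M'}(k-j)\tag{13}$$
*for all $k\le N$ and all excitations, and*
$$\sum_{M',j}r^{-j}|c_{M',j}|\le L,\qquad\sum_{M'}c_{M',j}=\begin{cases}1,&j=0,\\0,&j>0.\end{cases}\tag{14}$$

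*Proof.* The running time and the case of a failed check were treated in Section 3. Suppose all checks pass, and fix $M\in\mathcal M(1)$.

*Step 1: an identity for each frequency.* For a fixed excitation, let $Z_M(s)=\sum_k\begin{bmatrix}x_M(k)\\u(k)\end{bmatrix}s^k$, as a formal power series. Fix a point $s^*$ with $|s^*|<1/r$, and take $\eta,M_0,\mathcal S$ from Lemma 3. Put $\Gamma=M-M_0$, so that $\|\Gamma\|\le2$. Subtracting the two state equations gives
$$Z_M-Z_{M_0}=P_{M_0}\Gamma Z_M=P_M\Gamma Z_{M_0}.\tag{15}$$
Substituting one equality into the other yields
$$Z_M-Z_{M_0}=P_{M_0}(\Gamma+\Gamma P_M\Gamma)Z_{M_0}.\tag{16}$$

For $M'\in\mathcal S$, write $M'-M_0=a'b'^\top$. The first equality in (15), applied to $M'$, gives $b'^\top Z_{M_0}=(1-b'^\top P_{M_0}a')\,b'^\top Z_{M'}$. With (3), this gives
$$P_{M_0}(M'-M_0)Z_{M_0}=\frac{\chi_{M'}}{\chi_{M_0}}\,(Z_{M'}-Z_{M_0}).\tag{17}$$

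By (3), the coordinates of $P_M$ are also expressed through characteristic polynomials:
$$b_j^\top P_Ma_i=\frac1\epsilon\Big(1-\frac{\chi_{M+\epsilon a_ib_j^\top}}{\chi_M}\Big).$$
Hence $\Gamma+\Gamma P_M\Gamma=\sum_{M''}(\chi_{M''}/\chi_M)\,Y_{M''}$. Here $M''$ ranges over $M$ and the models $M+\epsilon a_ib_j^\top$, and the $Y_{M''}:F\to E$ are constant maps of moderate norm. By property 3, each $Y_{M''}$ is a combination of the maps $M'-M_0$ with moderate coefficients. Now (16) and (17) give
$$Z_M=Z_{M_0}+\sum_{M',M''}\gamma_{M',M''}\,h_{M',M''}\,(Z_{M'}-Z_{M_0}),\qquad h_{M',M''}=\frac{\chi_{M'}}{\chi_{M_0}}\cdot\frac{\chi_{M''}}{\chi_M}.\tag{18}$$
The constants $\gamma_{M',M''}$ have moderate absolute sum and do not depend on the excitation. Identity (18) is an identity of power series. The point $s^*$ matters because properties 1 and 2 give
$$|h_{M',M''}(s^*)|\lesssim K\eta\,(1+\epsilon K/\eta)\lesssim K.\tag{19}$$
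Thus the sharpness $1/\eta$ of the resonance cancels.

*Step 2: joining the identities.* Let $\chi$ be the product of $\chi_M$ and the polynomials $\chi_{M_0}$ of all base models. Let $\nu$ be $n$ times the number of factors, which is moderate. We claim that every function $h_{M',M''}$ is $\chi$-regular in the variable $rs$.

All models on the segment from $M_0$ to $M'$ have spectral radius at most $r$, by step 3 of the algorithm. The segment has a rank-one direction, so the characteristic polynomial is affine along it. Hence $1-t+t\chi_{M'}/\chi_{M_0}\ne0$ for $0\le t\le1$ and $|s|<1/r$. This means that $\chi_{M'}/\chi_{M_0}$ omits $(-\infty,0]$. The same argument applies to $\chi_{M''}/\chi_M$, by the first claim of Lemma 3. The product of the principal fourth roots of the two ratios therefore has positive real part. Moreover, $\chi h_{M',M''}$ is a polynomial of degree at most $\nu$ without zeros in the disc. This proves the claim. The constant $1$ is also $\chi$-regular.

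Apply Lemma 4 in the variable $rs$. For each $\iota$, take the identity (18) for $s^*=s_\iota/r$, multiply it by $\psi_\iota(rs)$, and sum over $\iota$. We obtain a finite sum
$$Z_M=\sum_{M'}c_{M'}(s)Z_{M'},\qquad\sum_{M'}c_{M'}(s)=1,$$
over models on the test segments. By (19) and Lemma 4, $\sum_{M'}\|c_{M'}(s/r)\|_N$ is at most a moderate multiple of $\log2N$. Trajectories are real, so we may replace all Taylor coefficients by their real parts.

*Step 3: passing to the finite list.* Along a test segment, $x_{M'}(k)$ is a polynomial in $t$ of degree at most $N$ for $k\le N$. By Markov's inequality, the maximum modulus of a polynomial of this degree on $[0,2]$ is at most twice its maximum modulus on the grid of step 4. By the Hahn–Banach theorem, evaluation at any $t$ is therefore a combination of evaluations on the grid, with weights of absolute sum at most $2$. The weights sum to one, as the constant polynomial shows. Substituting them proves (13) and (14). ∎

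The enclosure now needs only model-based zonotope computations. Let
$$\bar{\mathcal R}_0=\mathcal X_0,\qquad\bar{\mathcal R}_{k+1}=\hat M(\bar{\mathcal R}_k\times\mathcal U_k)+\mathcal Z_w.$$
Let $\mathcal D_j(M')$ be the set of differences $x_{M'}(j)-x_{\hat M}(j)$ over all admissible excitations. It is a linear image of a product of the given zonotopes, so it is a zonotope of polynomial size.

**Theorem 2.** *Under Assumption 1, suppose Algorithm 1 returns $\mathcal T$, as it does whenever all models in $\mathcal M(\kappa)$ have spectral radius at most $r$. Then the sets*
$$\hat{\mathcal R}_k=\bar{\mathcal R}_k+L\operatorname{conv}\bigcup_{M'\in\mathcal T}\ \bigcup_{j\le k}\pm r^{k-j}\mathcal D_j(M')$$
*satisfy, for all $k\le N$,*
$$\mathcal R_k\ \subseteq\ \hat{\mathcal R}_k\ \subseteq\ \mathcal R_k+L\operatorname{conv}\bigcup_{j\le k}r^{k-j}\mathcal E_j(\kappa).$$
*With $r=1$, this is a $(\kappa,L)$-tight method that runs in expected polynomial time, with $\kappa=O(\sqrt{\log2T})$ and $L=(\kappa d)^{O(1)}\log2N$.*

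*Proof.* Let $M\in\mathcal M(1)$ and fix an admissible excitation. By (13) and the second part of (14),
$$x_M(k)-x_{\hat M}(k)=\sum_{M'}\sum_{j\le k}(r^{-j}c_{M',j})\;r^j\big(x_{M'}(k-j)-x_{\hat M}(k-j)\big).$$
The first part of (14) now gives the first inclusion. For the second, note that $\bar{\mathcal R}_k\subseteq\mathcal R_k$ and $\pm\mathcal D_j(M')\subseteq\mathcal E_j(\kappa)$. The support function of $\hat{\mathcal R}_k$ is that of a zonotope plus a maximum over polynomially many zonotopes. ∎

**Remark 1.** Randomness never affects correctness. Every data set is accepted for large enough $r$. For $r\le1+1/N$, the weights $r^{k-j}$ are below $3$. For $r<1$, old disagreements are forgotten geometrically.

**Remark 2.** The list $\mathcal T$ does not depend on $\mathcal X_0$ or on the sets $\mathcal U_k$, so it can be reused for any planned input. Since $L$ is large, $\hat{\mathcal R}_k$ may well exceed the matrix zonotope enclosure on benign data. The intersection of the two sets still satisfies both inclusions of Theorem 2.

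## 5 Evaluation

We evaluate the guarantee by comparing it with what other methods can achieve in the worst case. All examples have no input and use one-step experiments. The first is a parametric resonance, and it applies to the recursions of Alanwar et al. (2021, 2023).

**Theorem 3.** *For every integer $\kappa\ge1$, there is an instance with $n=T=2$ in which all models in $\mathcal M(\kappa)$ are Schur stable, while every recursion with $\hat{\mathcal R}_0\supseteq\mathcal X_0$ and $\hat{\mathcal R}_{k+1}\supseteq\{Mx:M\in\mathcal M(1),\,x\in\hat{\mathcal R}_k\}$ grows exponentially. Such a recursion is not $(\kappa,L)$-tight for any $L$ subexponential in $N$.*

*Proof.* Put $\delta=1/\kappa$, $\gamma=1-\delta^2/4$ and $A_\theta=\begin{bmatrix}\theta&-\gamma\\1&0\end{bmatrix}$. Take
$$X_-=\operatorname{diag}(\kappa,8\kappa^3),\qquad X_+=A_0X_-,\qquad\mathcal Z_w=\langle0,e_1\rangle,\qquad\mathcal X_0=\langle0,I\rangle.$$
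The models in $\mathcal M(\kappa)$ have characteristic polynomial $z^2-\theta z+\gamma'$ with $|\theta|\le1$ and $|\gamma'-\gamma|\le\delta^2/8$. Since $0<\gamma'<1$, they are Schur stable. By compactness, $\mathcal R_k$ and $\mathcal E_k(\kappa)$ are uniformly bounded. However, $\mathcal M(1)$ contains $A_\delta$ and $A_{-\delta}$. Their product has trace $-2-\delta^2/2$, and hence spectral radius above one. ∎

The next two theorems cover deterministic methods and methods with expected polynomial running time. The first uses a long-code reduction in the manner of Arora et al. (2005).

**Theorem 4.** *Let $L$ be polynomial in $n,T,N$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method is $(\kappa,L)$-tight for a constant $\kappa$. Unless NP has randomized quasi-polynomial algorithms, the same holds for $\kappa=(\log_22T)^c$, where $c>0$ is an absolute constant.*

*Proof.* A projection game consists of a bipartite graph $(U,V)$ and a map $\pi_{uv}:\{1,\dots,\ell\}\to\{1,\dots,\ell\}$ for each edge. Its value is the largest fraction of edges on which a labeling of the vertices respects these maps. By the PCP theorem and Raz (1998), for every $p$, a formula of size $q$ reduces in time $q^{O(p)}$ to a game with $\ell=2^{O(p)}$. The value is $1$ if the formula is satisfiable, and at most $2^{-\Omega(p)}$ otherwise.

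Let the state consist of one block $x_u\in\mathbb R^\ell$ for each $u\in U$. Let the $z_t$ be all sign vectors supported on one block, so that $T=|U|2^\ell$. The norm of $F$ is then $\sum_u\|x_u\|_\infty$, and the dual ball is $\{b:\|b_u\|_1\le1\text{ for all }u\}$. Put $X_+=0$, $\mathcal X_0=\{0\}$ and $N=n$.

Let $\bar b_v$ be the average, over the neighbors $u$ of $v$, of the pushforward of $b_u$ under $\pi_{uv}$. Let $\mathcal Z_w$ be the zonotope with support function $2\,\mathbb E|\sigma^\top\bar b_v|$, where $v$ is the endpoint of a random edge and $\sigma\in\{\pm1\}^\ell$ is uniform. It has at most $|V|2^\ell$ generators. Put $\mu=\max_{a\in\mathcal Z_w}\|a\|_F$.

If the value is $1$, the indicator $b$ of a perfect labeling gives $b^\top a=2$ for some $a\in\mathcal Z_w$. The model $ab^\top$ lies in $\mathcal M(1)$. So $\mathcal R_N$ contains $2^{N-1}a$, which has norm at least $2^N$.

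In general, for $b$ in the dual ball we have $\|\bar b_v\|_1\le1$, and hence
$$\mathbb E|\sigma^\top\bar b_v|\le\mathbb E\|\bar b_v\|_2\le(\mathbb E\|\bar b_v\|_\infty)^{1/2}.$$
Label each $u$ at random with probabilities at least $|b_u|$, and each $v$ by the largest entry of $|\bar b_v|$. This shows that $\mathbb E\|\bar b_v\|_\infty$ is at most the value. If the value is at most $1/(16\kappa^2)$, then $\kappa\mu\le1/2$. All models in $\mathcal M(\kappa)$ then have operator norm at most $1/2$ on $F$, and their trajectories have norm at most $1$. So $\hat{\mathcal R}_N$ has radius at most $1+2L$.

The support function in the $2n$ coordinate directions determines this radius up to a factor $n$. A tight method therefore separates the two cases, if declining is read as value $1$. A constant $p$ gives the first claim. For the second, take $p=\lceil\log\log q\rceil$, so that $\log T=(\log q)^{O(1)}$. ∎

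The last reduction rests on the difficulty of satisfying many linear equations at once (Feige and Reichman, 2006). We need a version that tolerates errors, and we derive it in the proof.

**Theorem 5.** *Let $\gamma,C>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method is $(\kappa,L)$-tight with $\kappa=n^C$ and $L=n^{1-\gamma}(\log2N)^C$.*

*Proof.* We may assume $\gamma<1$. By Zuckerman (2007), it is NP-hard to decide whether the independence number $\alpha$ of a graph with $q$ vertices is at least $q^{1-\gamma/3}$ or at most $q^{\gamma/3}$. Fix an integer $p\ge6/\gamma$, and let $j=1,\dots,J=q^p$ enumerate the $p$-tuples of vertices. We will have $n=T=4J$.

*Equations.* For $\theta\in\mathbb R^q$, the *residuals* of tuple $j$ are the numbers $\theta_v-1$ for $v$ in the tuple and $\theta_{v'}$ for the neighbors $v'$ of these vertices. At most $\alpha^p$ tuples have all residuals in $(-\frac12,\frac12)$, because the vertices of these tuples form an independent set. Let $\sigma_j(\theta)$ be a combination of the residuals of tuple $j$, with independent uniform coefficients in $\{1,\dots,9J\}$. At the indicator of a maximum independent set, at least $\alpha^p$ of the $\sigma_j$ vanish.

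Fix $\theta$. A tuple with a residual of modulus at least $1/2$ has $|\sigma_j(\theta)|\le2$ with probability at most $1/J$. The probability that $q^2$ such tuples do so is at most $1/(q^2)!$. The functions $\sigma_j$ are $9Jpq$-Lipschitz in the maximum norm, so we can take a union bound over a grid of $e^{O(q\log q)}$ points. With high probability,
$$\#\{j:|\sigma_j(\theta)|\le1\}\le\alpha^p+q^2\qquad\text{for all }\theta\in[-\kappa,\kappa]^q.\tag{20}$$

*Data.* Let $Q$ be a sufficiently large integer, polynomial in $n$. Put $N=Q^3$, $\delta=1/N$ and $\omega_j=(j+\mathrm i)/(j-\mathrm i)$. The state is $(y,\xi)\in\mathbb C^{2J}=\mathbb R^n$. Define $A_\theta$ by
$$y_j\mapsto\omega_j(1-\delta)y_j,\qquad\xi_j\mapsto\omega_j\Big((1-\delta)\xi_j+\delta y_j+2\mathrm iQ^{-2}\operatorname{Re}\sum_l\sigma_l(\theta)\xi_l\Big).$$
Let $g$ be the state with $y=0$ and $\xi_j=\mathrm i\omega_j$. Then $A_\theta=A_0+Q^{-2}g\sum_{v\le q}\theta_v\ell_v^\top$, where the functionals $\ell_v$ involve only $\xi$. The first $q$ real coordinates belong to $y$, so $I+Q^2\sum_ve_v\ell_v^\top$ is invertible. Let $X_-$ be its inverse, and put $X_+=A_0X_-$ and $\mathcal Z_w=\langle0,Q^{-4}g\rangle$. Then
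$$\mathcal M(\lambda)=\{A_\theta+Q^{-4}g\vartheta^\top:\|\vartheta\|_\infty\le\lambda\},\qquad\theta=(\vartheta_1,\dots,\vartheta_q).$$
Let $\mathcal X_0$ be given by $\xi=0$ and $|\operatorname{Re}y_j|,|\operatorname{Im}y_j|\le1$.

*Trajectories.* Let $O^*$ hide polynomial factors in $n$ that do not depend on $Q$. In the coordinates $\xi_j,y_j,\bar\xi_j,\bar y_j$, a model $A\in\mathcal M(\kappa)$ equals $\Omega+V$. Here $\Omega$ is diagonal with entries $\omega_j,\bar\omega_j$, and $V=O^*(Q^{-2})$. Let $V_0$ be the part of $V$ within the eigenspaces of $\Omega$. Distinct eigenvalues are $\gtrsim J^{-2}$ apart, so $\Omega W-W\Omega=V_0-V$ has a solution $W=O^*(Q^{-2})$. Then
$$(I+W)^{-1}A(I+W)=\Omega+V_0+O^*(Q^{-4})=\Lambda+O^*(Q^{-4}),$$
where $\Lambda$ is block diagonal with the blocks
$$\Lambda_j=(1-\delta)\omega_j\begin{bmatrix}e^{\mathrm i\sigma_j(\theta)/Q^2}&\delta\\0&1\end{bmatrix}$$
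and their conjugates.

We have $\|\Lambda\|_2\le1-\delta/2$, so the transformed matrix has norm at most $1-\delta/3$ for large $Q$. It follows that $A$ is Schur stable, that $A^k-\Lambda^k=O^*(1/Q)$ uniformly in $k$, and that the noise contributes $O^*(1/Q)$ to the state. The upper right entry of $\Lambda_j^k$ has modulus
$$m_j(k)=\delta(1-\delta)^k\Big|\sum_{t<k}e^{\mathrm it\sigma_j(\theta)/Q^2}\Big|.$$
This is always at most $1$, and it is $O(1/Q)$ if $|\sigma_j(\theta)|\ge1$. If $\sigma_j(\theta)=0$, then $m_j(N)\ge1/4$.

Let $\varphi=\operatorname{Re}\sum_j\xi_j$. Up to $O^*(1/Q)$, the maximum of $\pm\varphi(x_A(k))$ over admissible excitations lies between $\sum_jm_j(k)$ and $\sqrt2\sum_jm_j(k)$.

If $\alpha\ge q^{1-\gamma/3}$, then $\varphi$ reaches $J^{1-\gamma/3}/4-1$ on $\mathcal R_N$. If $\alpha\le q^{\gamma/3}$, then (20) gives $|\varphi|\le4J^{\gamma/3}$ on all admissible trajectories of all models in $\mathcal M(\kappa)$. In that case $\varphi\le4(1+2L)J^{\gamma/3}=o(J^{1-\gamma/3})$ on $\hat{\mathcal R}_N$. One evaluation of the support function separates the two cases. ∎

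## 6 Conclusion

For linear systems with full-rank data and zonotopic process noise, polynomially many test models reproduce the trajectories of all consistent models through causal filters of bounded weighted gain. This gives a reachability algorithm with expected polynomial running time and a proved bound on its conservatism. Set propagation has no such bound, and neither of the two losses in it can be removed under standard complexity assumptions.

The exponents in our upper and lower bounds do not match, and we do not know whether the factor $\log N$ is needed. The guarantee at time $k$ refers to the disagreement at all times up to $k$. For unstable families it uses the weights $r^{k-j}$, which can be pessimistic in directions that barely see the fastest mode. Measurement noise and nonlinear systems are not covered.

## References

- A. Alanwar, A. Koch, F. Allgöwer, K. H. Johansson. Data-driven reachability analysis using matrix zonotopes. *L4DC*, 2021.
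- A. Alanwar, A. Koch, F. Allgöwer, K. H. Johansson. Data-driven reachability analysis from noisy data. *IEEE Trans. Automatic Control*, 2023.
- S. Arora, E. Berger, E. Hazan, G. Kindler, M. Safra. On non-approximability for quadratic programs. *FOCS*, 2005.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Computer and System Sciences*, 2008.
- A. C. Bartlett, C. V. Hollot, H. Lin. Root locations of an entire polytope of polynomials: it suffices to check the edges. *Math. Control Signals Systems*, 1988.
- A. C. Bartlett, A. Tesi, A. Vicino. Vertices and segments of interval plants are not sufficient for step response analyses. *Systems & Control Letters*, 1992.
- S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- A. Ben-Tal, A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optimization*, 2002.
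- L. Carleson. Interpolations by bounded analytic functions and the corona problem. *Annals of Mathematics*, 1962.
- E. Dietrich, H. Krasowski, M. Arcak. Probably approximately correct guarantees for data-driven reachability analysis: a theoretical and empirical comparison. arXiv:2604.02953, 2026.
- U. Feige, D. Reichman. On the hardness of approximating Max-Satisfy. *Information Processing Letters*, 2006.
- A. Juditsky, G. Kotsalis, A. Nemirovski. Tight computationally efficient approximation of matrix norms with applications. arXiv:2110.04389, 2021.
- V. L. Kharitonov. Asymptotic stability of an equilibrium position of a family of systems of linear differential equations. *Differentsial'nye Uravneniya*, 1978.
- E. Luo, N. Kochdumper, S. Bak. Reachability analysis for linear systems with uncertain parameters using polynomial zonotopes. *HSCC*, 2023.
- A. Nemirovski. Several NP-hard problems arising in robust stability analysis. *Math. Control Signals Systems*, 1993.
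- A. Nemirovski, C. Roos, T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 1999.
- L. Qiu, B. Bernhardsson, A. Rantzer, E. J. Davison, P. M. Young, J. C. Doyle. A formula for computation of the real stability radius. *Automatica*, 1995.
- R. Raz. A parallel repetition theorem. *SIAM J. Computing*, 1998.
- M. N. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. *BIT*, 1991.
- C. Wang, D. Angeli. Data-driven synthesis of robust positively invariant sets from noisy data. arXiv:2603.22460, 2026.
- P. Xie, D. M. Raimondo, R. Findeisen, A. Alanwar. Data-driven reachability analysis with optimal input design. arXiv:2604.04758, 2026.
- Z. Zhang, M. U. B. Niazi, M. S. Chong, K. H. Johansson, A. Alanwar. Data-driven nonconvex reachability analysis using exact multiplication. arXiv:2504.02147, 2025.
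- D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 2007.
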